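# Exact Minimax Length of Equal-Tailed Confidence Intervals for Sparse Semi-Supervised Regression with Nearly Block-Diagonal Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals in sparse regression are usually built by debiasing, and unlabeled data are judged by the variance they save. We ask how short an interval can be when every procedure is allowed. We consider $n$ labeled and $N$ unlabeled observations, well-conditioned sub-Gaussian covariates, and a possibly misspecified linear model with sub-Gaussian residuals. The least squares parameter is $s$-sparse, where $s\to\infty$ and $s$ is below $\min(n,\sqrt{n+N})$ by logarithmic factors. Suppose the information matrix is block-diagonal with bounded blocks, up to a part that is negligible between sparse vectors. We determine the local minimax length of equal-tailed intervals, up to $o(n^{-1/2})$, for every unit loading and around every $o(s)$-sparse parameter. It is the value of a convex program built from an extremal problem for bounded entire functions. A deliberately biased estimator with U-statistic corrections attains it. In a critical range, no centered, uniformly asymptotically normal estimator improves on the debiased variance, yet the Wald interval is too long by a fixed factor. Without the block condition, the formula holds up to a constant factor in $s$.

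**Key Words:** Semi-supervised learning, assumption-lean framework, sparse regression, confidence interval, exact minimax constant, U-statistic.

## 1 Introduction

### 1.1 Motivation: how short can a semi-supervised interval be?

Ying et al. (2026) show that unlabeled covariates can shorten confidence intervals for a sparse regression parameter when the linear model is only a working model. Their intervals, like most in this literature, are Wald intervals. An estimator is debiased until it is centered and asymptotically normal, and methods are compared by variance.

The smallest variance they obtain is the efficiency bound of the model without sparsity. Sparsity serves to control remainder terms. But it is also information about the parameter, and a valid interval need not be centered at an unbiased estimator. A comparison of variances therefore leaves open how short an interval can be, and with it how much the unlabeled data are worth.

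### 1.2 Our approach: optimal intervals in an assumption-lean framework

We observe $n$ independent copies of $(X,Y)\sim P$ and, independently, $N\ge0$ copies of $X\in\mathbb R^p$. Write

$$\Sigma=E(XX^T),\qquad \theta(P)=\Sigma^{-1}E(XY),\qquad Y=X^T\theta(P)+\eta(X)+\epsilon,$$

where $\epsilon=Y-f(X)$ and $f(X)=E(Y\mid X)$. The target is $v^T\theta(P)$ for a given unit vector $v$, which may be dense.

We require both tail errors of an interval to be controlled over all nearby laws with an $s$-sparse parameter. We then minimize its worst-case length over all procedures.

### 1.3 Contributions

All results assume the sub-Gaussian, eigenvalue and growth conditions of Assumption 1. Lower bounds are taken around an $o(s)$-sparse parameter.

First, for nearly block-diagonal information (Assumption 2), the optimal length is $\{W(s)+o(1)\}/\sqrt n$, with $W$ given in (4). Theorem 1 is the lower bound, which also holds within the Gaussian linear model. Theorem 2 gives a matching interval. Given $s$ and the blocks, its nuisance quantities can be estimated when $n+N$ exceeds $p$ by logarithmic factors and $f$ is estimable at a logarithmic rate.

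Second, no variance bound describes this optimum. The discrepancy appears when the least favorable direction is spread over order $s^2$ coordinates. There the debiased variance cannot be improved by a centered, uniformly asymptotically normal estimator, but the Wald interval can be shortened (Corollary 1). For the sum of the coefficients in an orthogonal design with $s=\sqrt p$, the optimal 95% interval is at least 22% shorter.

Third, without the block condition the scaled optimal length lies between $W(s/\varkappa)$ and $W(\varkappa s)$, up to $o(1)$, where $\varkappa$ bounds a condition number (Theorem 3).

### 1.4 Relevant literature

Semi-supervised inference for least squares parameters was studied in fixed dimension by Chakrabortty and Cai (2018) and Azriel et al. (2022). Xu, Witten and Shojaie (2025) give a general efficiency theory. Deng et al. (2024) and Ying et al. (2026) treat the sparse case.

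For sparse linear models, Cai and Guo (2017) find minimax rates for interval length, and Janková and van de Geer (2018) prove Cramér–Rao bounds. Van de Geer (2019) shows that the usual debiased variance can be beaten when the precision matrix is dense, and proves efficiency for special designs. Bellec and Zhang (2022) attain the usual variance over a wide range of sparsity. In the sequence model, Collier, Comminges and Tsybakov (2017) find an elbow at $s\asymp\sqrt p$ for the sum of the coordinates, and Xie and Huang (2025) treat arbitrary loadings. The scale $s^2$ is visible in these two papers, whose bounds match up to constants. We know of no earlier exact constant for interval length at that scale, even for an orthogonal design.

For convex parameter sets, bias-aware intervals are governed by a modulus of continuity (Donoho, 1994; Armstrong and Kolesár, 2018). Sparse vectors do not form a convex set, and our proof recovers convexity by passing to intensity measures of sparse signals.

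Several ingredients have precedents. The norm in (2) underlies the bound of Barankin (1949). Ingster and Suslina (2003) optimize product priors in the dual norm to obtain sharp detection results. Pairing polynomial estimators with priors through duality goes back to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011) and Polyanskiy and Wu (2019). Robins et al. (2008) use higher-order U-statistics to reduce bias.

### 1.5 Structure of the paper and notation

**Structure.** Section 2 sets up the problem. Section 3 gives the interval and the main theorems. Section 4 treats general designs, Section 5 gives examples, and Section 6 discusses limitations. Proofs are in the Supplement.

**Notation.** We write $|x|$ for the Euclidean norm, $\|x\|_0$ for the number of nonzero entries, and $\|A\|$ for the operator norm. Put $\lambda=\log(np)$ and $\rho=n/(n+N)$. Limits are as $n\to\infty$, and $P,N,p,s,v$ may depend on $n$. Constants $c,C$ depend only on the fixed quantities $M,q,\alpha$ introduced below, unless a subscript or the text says otherwise.

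## 2 Preliminaries

### 2.1 Review of the debiased interval

Define

$$K=E\{XX^T(\epsilon^2+\rho\,\eta^2)\},\qquad \Gamma=\Sigma^{-1}K\Sigma^{-1},\qquad \mathcal I=\Gamma^{-1},\qquad \varsigma_0^2=v^T\Gamma v. \tag{1}$$

We call $\mathcal I$ the information matrix. Under their conditions, the debiased semi-supervised estimator of Ying et al. (2026) has asymptotic variance $\varsigma_0^2$. Their dependable estimator has this variance when its working function is $\eta$.

Fix $\alpha\in(0,1/2)$ and let $z=2\Phi^{-1}(1-\alpha)$. The Wald interval with error $\alpha$ in each tail has length $z\varsigma_0/\sqrt n$.

### 2.2 Honest intervals and their length

The local model around $P$ is

$$\mathcal N_s(P)=\{Q:\ |dQ/dP-1|\le\lambda^{-3},\ \|\theta(Q)\|_0\le s\}.$$

An interval $[\hat L,\hat U]$ is *honest* if

$$\limsup_n\sup_{Q\in\mathcal N_s(P)}\max\big[\Pr\nolimits_Q\{\hat L>v^T\theta(Q)\},\ \Pr\nolimits_Q\{\hat U<v^T\theta(Q)\}\big]\le\alpha .$$

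It has *scaled length at most $\ell_n$* if $\Pr_Q\{\sqrt n(\hat U-\hat L)\le\ell_n\}\to1$ uniformly over $\mathcal N_s(P)$.

Fix a partition of $\{1,\dots,p\}$ into blocks $B$ of size at most $q$. Let $D$ be the block-diagonal part of $\mathcal I$, with blocks $D_B$, and let $R=\mathcal I-D$.

## 3 Proposed Interval towards Optimal Semi-Supervised Inference

### 3.1 Motivation

This paragraph is a guide and is not used in the proofs. Locally, the scaled parameter $w$ is observed with Gaussian noise of covariance $\Gamma$. Estimating $(v-b)^Tw$ in place of $v^Tw$ can lower the variance, at the price of a bias $b^Tw$. Sparsity limits the number of terms in this bias but not their size. We therefore add a nonlinear correction that keeps the bias per nonzero coordinate bounded. Such a correction has a variance of its own.

For a power series $h(y)=\sum_m h_m[y,\dots,y]$ with symmetric tensors $h_m$, and a covariance matrix $V$, put

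$$\|h\|_V^2=\sum_m m!\,\langle h_m,V^{\otimes m}h_m\rangle . \tag{2}$$

We drop the subscript when $V$ is the identity. If $h(0)=0$, then (2) is the variance at $y=0$ of the Hermite unbiased estimator of $h(y)$ from one $N(y,V)$ observation.

Let $\mathcal H_V$ be the space of odd series of finite norm with no linear term. For $t\in\mathbb R^d$ and positive definite $V$, define

$$\mathsf H(t,V)=\min\big\{\|h\|_V^2:\ h\in\mathcal H_V,\ \ |t^Ty+h(y)|\le\|y\|_0\ \text{ for all }y\in\mathbb R^d\big\}. \tag{3}$$

Allowing a bias of $\mu$ per nonzero coordinate leads to

$$\boxed{\,W(s)=\inf_{b\in\mathbb R^p,\ \mu>0}\Big[\,2s\mu+z\Big\{(v-b)^T\Gamma(v-b)+\mu^2\sum_B\mathsf H\big(b_B/\mu,\ D_B^{-1}\big)\Big\}^{1/2}\Big].} \tag{4}$$

This is a convex program. Taking $b=0$ and $\mu\to0$ gives $W(s)\le z\varsigma_0$.

When the blocks are single coordinates, one universal function suffices. We have $\mathsf H(t,\tau^2)=\mathsf H_1(\tau t)$, where

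$$\mathsf H_1(t)=\min\Big\{\sum_{m=3,5,\dots}m!\,a_m^2:\ \sup_{y\in\mathbb R}\Big|ty+\sum_{m=3,5,\dots} a_my^m\Big|\le1\Big\}\le\sinh(t^2)-t^2 . \tag{5}$$

The inequality comes from the function $\sin(ty)$.

### 3.2 Bias-aware semi-supervised inference

We start from preliminary estimates $\hat\Sigma,\hat K,\hat\eta$. Plugging in gives $\hat\Gamma,\hat{\mathcal I},\hat D,\hat R$. Put $\hat J=\hat D^{-1}\hat\Sigma\hat K^{-1}$.

Fix a small $\zeta>0$. From the remaining data, form three folds, each holding a fraction $\zeta$ of both samples. Cut the rest into $G=\lfloor\sqrt n\rfloor$ groups of identical composition, discarding leftovers. Let $n'$ be the total number of labels in the groups.

**Step 1 (pilot).** On the first fold, compute the lasso with penalty $C\{\lambda/(\zeta n)\}^{1/2}$, with $C$ large. Keep its $s$ largest entries and call the result $\hat\theta$. For any batch of data, define

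$$\psi=\operatorname*{ave}_{\text{labeled}}X\{Y-X^T\hat\theta-\hat\eta(X)\}+\operatorname*{ave}_{\text{labeled and unlabeled}}X\hat\eta(X).$$

This is the estimating function behind the debiased estimator of Ying et al. (2026).

**Step 2 (bias allocation).** Choose $(b,\mu)$ within $\zeta$ of the infimum in the plug-in version of (4), and set $t_B=b_B/\mu$. Let $\hat{\mathcal E}$ be a smallest union of blocks such that $\|\hat R_{SS'}\|\le2\lambda^{-2}$ whenever $|S|,|S'|\le s$ and $S\cap\hat{\mathcal E}=\emptyset$.

Call $B$ *eligible* if it lies outside $\hat{\mathcal E}$, $\hat\theta_B=0$ and $|t_B|\le1/\zeta$. With $\kappa=\zeta^4/4$, Lemma S.2 gives each eligible block an odd polynomial $h_B$, with no linear term and degree at most $C_\zeta$, such that

$$\|h_B\|^2_{\hat D_B^{-1}}\le\mathsf H(t_B,\hat D_B^{-1}),\qquad |t_B^Ty+h_B(y)|\le\|y\|_0+\zeta^2e^{\kappa|y|^2/2}. \tag{6}$$

**Step 3 (screening).** On the second fold, compute $\tilde y=\sqrt{n'}\hat J\psi$. Let $\mathcal K$ be the set of eligible blocks with $|\tilde y_B|\le\zeta^{-2}$. Let $\tilde b$ equal $b$ on these blocks and zero elsewhere.

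**Step 4 (direction).** Split the covariates of the third fold into $k_0=\lceil\log n\rceil$ equal batches, with second-moment matrices $\hat\Sigma_0,\dots,\hat\Sigma_{k_0-1}$. Put $\gamma=\lambda^{5/4}(n+N)^{-1/2}$ and $a_0=\hat\Sigma^{-1}(v-\tilde b)$. Iterate

$$a_{k+1}=a_k+\hat\Sigma^{-1}\operatorname{soft}\big(v-\tilde b-\hat\Sigma_ka_k,\ (2k+1)\gamma\big),$$

where $\operatorname{soft}$ is coordinatewise soft thresholding. Set $\hat a=a_{k_0}$.

**Step 5 (interval).** Let $\psi_g$ be computed on group $g$, and put $Z_g=\sqrt{n'}\hat J\psi_g$. Define

$$\hat h_B=\sum_m\binom Gm^{-1}\sum_{g_1<\dots<g_m}h_{B,m}[Z_{g_1,B},\dots,Z_{g_m,B}],$$

$$\hat\vartheta=v^T\hat\theta+\frac1G\sum_g\hat a^T\psi_g-\frac{\mu}{\sqrt{n'}}\sum_{B\in\mathcal K}\hat h_B,\qquad \hat\varsigma^2=(v-\tilde b)^T\hat\Gamma(v-\tilde b)+\mu^2\sum_{B\in\mathcal K}\|h_B\|^2_{\hat D_B^{-1}} .$$

The proposed interval is

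$$\hat\vartheta\ \pm\ \{(1+\zeta)s\mu+\zeta+z\hat\varsigma/2\}\big/\sqrt{n'} . \tag{7}$$

### 3.3 Theory

**Assumption 1.**

- (A1) Under $P$, $\epsilon$ is independent of $X$, with variance $\sigma^2\ge1/M$. The smallest eigenvalue of $\Sigma$ is at least $1/M$. The variables $\epsilon$, $\eta(X)$ and $a^TX$, for all $|a|=1$, have sub-Gaussian norm at most $M$.
- (A2) $s\to\infty$, $s\lambda^{10}\le n$ and $s\lambda^3\le\sqrt{n+N}$.

**Assumption 2.** There is a union of blocks $\mathcal E$ with $|\mathcal E|=o(s^2)$ such that $\|R_{SS'}\|\le\lambda^{-2}$ whenever $|S|,|S'|\le s$ and $S\cap\mathcal E=\emptyset$.

**Assumption 3.** The preliminary estimates use $o(n)$ labeled and $o(n+N)$ unlabeled observations. Uniformly over $Q\in\mathcal N_s(P)$,

$$\|\hat\Sigma-\Sigma\|+\|\hat K-K\|=o_p(\lambda^{-2}),\qquad \|\hat\eta-\eta\|_{L^2(P)}=o_p(1),$$

and $\hat\eta(X)$ has sub-Gaussian norm at most $C$ with probability tending to one.

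Under (A1), the eigenvalues of $\Sigma,K,\Gamma,\mathcal I,D$ lie in $[c,C]$. Independence of the noise is required only at the center $P$. The dimension enters (A2) only through $\log p$. Assumption 2 is a restricted isometry condition, and $R$ may be dense with norm of order one.

**Theorem 1 (lower bound).** *Suppose Assumptions 1 and 2 hold and $\|\theta(P)\|_0=o(s)$.*

*(a) If an honest interval has scaled length at most $\ell_n$, then $\ell_n\ge W(s)-o(1)$.*

*(b) Suppose also that $\eta=0$ and $\epsilon$ is Gaussian. Then (a) remains true when $\mathcal N_s(P)$ is replaced by the linear models with $s$-sparse coefficients and the same laws of $X$ and $\epsilon$.*

**Theorem 2 (attainment).** *Suppose Assumptions 1–3 hold. If $\zeta=\zeta_n\to0$ slowly enough, then (7) is honest and has scaled length at most $W(s)+o(1)$. The choice of $\zeta_n$ depends on $P$ only through the constants and rates in the assumptions.*

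In a local minimax problem the procedure may depend on the center. Taking $(\hat\Sigma,\hat K,\hat\eta)=(\Sigma,K,\eta)$ satisfies Assumption 3. Thus the conditions of Theorem 1(a) alone make $W(s)$ the exact local minimax scaled length.

**Remark 1 (designs covered).** Assumption 2 holds in each of the following cases.

1. The blocks of $X$ are independent and centered, and $\eta$ depends on $o(s^2)$ coordinates. Take $\mathcal E$ to be the blocks containing those coordinates. Ying et al. (2026) use blockwise independence to justify their own assumptions.
2. The Frobenius norm satisfies $\|R\|_F^2=o(s/\lambda^4)$. Take $\mathcal E$ to be the blocks containing a row of $R$ with squared norm above $1/(s\lambda^4)$. This covers $\Sigma$ and $K$ that differ from well-conditioned block-diagonal matrices by terms of rank $o(s/\lambda^4)$.
3. $\mathcal I$ has a fixed bounded spectrum and uniformly random eigenvectors, and $s\lambda^6\le p$. Concentration on the sphere and a net over sparse vectors give $\max_{S,S'}\|R_{SS'}\|=O_p(\sqrt{s\lambda/p})$. The assumption then holds with probability tending to one.

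**Remark 2 (value of unlabeled data).** The unlabeled sample enters (4) only through $\rho$, and $W(s)$ is nondecreasing in $\rho$ by (S.2). It affects both the variance $\Gamma$ of the linear part and the price $D_B^{-1}$ of the corrections. When the conditions of Theorem 1 also hold at $N=0$, the exact first-order gain is the difference between the two values of (4).

### 3.4 Estimation of the nuisance quantities

**Proposition 1.** *Suppose Assumption 1 holds and $p\lambda^8\le n+N$. Suppose a method trained on $\lceil n/\lambda\rceil$ labels returns $\hat f$ such that, uniformly over $\mathcal N_s(P)$, $\|\hat f-f\|_{L^2(P)}=o_p(\lambda^{-2})$ and $(\hat f-f)(X)$ has sub-Gaussian norm at most $C$ with probability tending to one. Then estimates satisfying Assumption 3 can be computed from the data.*

This allows $p\gg n$ and requires no sparsity of $\Sigma^{-1}$.

## 4 Extension

We now drop Assumption 2.

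**Theorem 3.** *Suppose Assumption 1 holds. Let $\varkappa$ be a constant larger than the upper limit of the condition number of $\Gamma$.*

*(a) If $\|\theta(P)\|_0=o(s)$, every honest interval with scaled length at most $\ell_n$ has $\ell_n\ge W(s/\varkappa)-o(1)$.*

*(b) Given estimates satisfying Assumption 3, there is an honest interval with scaled length at most $W(\varkappa s)+o(1)$.*

This is enough to decide when the Wald length is optimal. Let $u=\Gamma v$ be the least favorable direction, and put $\Delta_n(A)=\sum_ju_j^2\,1\{|u_j|\le A/s\}$.

**Corollary 1.** *Suppose Assumption 1 holds and $\|\theta(P)\|_0=o(s)$.*

*(a) If $\Delta_n(A)\to0$ for every $A$, every honest interval with scaled length at most $\ell_n$ has $\ell_n\ge z\varsigma_0-o(1)$.*

*(b) If $\liminf\Delta_n(A)>0$ for some $A$, there are $\delta>0$ and an honest interval, allowed to depend on $P$, with scaled length at most $z\varsigma_0-\delta$.*

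*(c) Suppose $\|u\|_0=O(s^2)$. If an estimator $T_n$ satisfies $\sqrt n\{T_n-v^T\theta(Q_n)\}\to N(0,\varsigma^2)$ along every sequence $Q_n\in\mathcal N_s(P)$, then $\varsigma\ge\limsup\varsigma_0$.*

Parts (b) and (c) can hold together, as the next section shows.

## 5 Examples

### 5.1 The sum of the coefficients

Let $\Sigma=I_p$, $\sigma=1$, $\eta=0$, $v=p^{-1/2}(1,\dots,1)^T$ and $s=c_0\sqrt p$. By symmetry and convexity, we may take $\mu=m/\sqrt p$ and $b_j=mt/\sqrt p$ in (4). Hence

$$W(s)=\inf_{m>0,\ t}\big[\,2c_0m+z\{(1-mt)^2+m^2\mathsf H_1(t)\}^{1/2}\big].$$

Under the conditions of Theorem 1, this is the exact scaled length across the elbow $s\asymp\sqrt p$.

For $c_0=1$ and $\alpha=0.025$, take $t=1$ and $m=2/3$ and use (5). This gives $W(s)\le3.04$, against the Wald value $3.92$. By Corollary 1(c), no centered, uniformly asymptotically normal estimator has a Wald interval shorter than the latter.

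### 5.2 One coefficient under misspecification

Let $X\sim N(0,I_p)$ and $v=e_1$. Let $u'$ have $s^2$ entries equal to $1/s$ and all others zero, including the first. Take

$$\eta(X)=\big|(X_1+u'^TX)/\sqrt2\big|-\sqrt{2/\pi}.$$

With $a=1-2/\pi$, Gaussian moments give

$$\Gamma=(\sigma^2+\rho a)I_p+\rho a(e_1+u')(e_1+u')^T,\qquad \Gamma e_1=(\sigma^2+2\rho a)e_1+\rho a\,u' .$$

Suppose (A2) holds, $\|\theta(P)\|_0=o(s)$, and $\rho$ stays away from zero. Then parts (b) and (c) of Corollary 1 both apply. Misspecification alone thus makes the Wald interval suboptimal for one coefficient with independent covariates. If $s/\lambda^4\to\infty$, Remark 1 applies and (4) is the exact length.

## 6 Discussion

Under Assumptions 1 and 2, the optimal precision is set by a balance of bias and variance, and the balance depends on the confidence level. The results have several limits.

- Exactness concerns worst-case length and equal-tailed intervals. We do not determine the optimum under a constraint on total coverage only.
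- The error is additive. When $W(s)\to0$, as can happen for very dense loadings, we do not identify a relative constant.
- Autoregressive correlation does not satisfy Assumption 2, so only Section 4 applies to it.
- The interval needs an upper bound $s$ and a consistent $\hat\eta$. We do not prove the guarantee under an inconsistent working function that Ying et al. (2026) provide.
- Finding $\hat{\mathcal E}$ is an exhaustive search, although a known $\mathcal E$ may be used in its place. We have not studied finite-sample performance.

# SUPPLEMENT

## S.1 Preliminary Lemmas

In Lemmas S.1 and S.2, $V$ ranges over matrices of order $d\le q$ with eigenvalues in $[c,C]$. The space $\mathcal H_V$ is a Hilbert space with

$$h(x)=\langle h,k_x\rangle_V,\qquad k_x(y)=\sinh(x^TV^{-1}y)-x^TV^{-1}y .$$

Let $\mathcal X\subset\mathbb R^d\setminus\{0\}$ be finite and contain no pair $\pm x$. Then the $k_x$, $x\in\mathcal X$, are linearly independent. Let $\mathsf H_{\mathcal X}$ denote (3) with the constraint imposed only on $\mathcal X$.

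**Lemma S.1.**

*(a) The minimizer in (3) exists and is unique. The function $\mathsf H$ is continuous, convex in $t$, and nondecreasing in $V$ for the positive semidefinite order. Also $\mathsf H(rt,V)=\mathsf H(t,r^2V)$ for $r>0$.*

*(b) $\mathsf H(t,V)\le C|t|^6$ for $|t|\le1$, and $\mathsf H(t,V)\ge c|t|^6$ for $|t|\ge1$.*

*(c) For $T\ge1$ and $\delta>0$, there is $\mathcal X$ such that $\mathsf H\le\mathsf H_{\mathcal X}+\delta|t|^2$ for $|t|\le T$, and $\mathsf H_{\mathcal X}\ge(cT^4-\delta)|t|^2$ for $|t|>T$.*

*Proof.* The feasible set is closed and convex and contains $\sum_j\{\sin(t_jy_j)-t_jy_j\}$. This gives existence and uniqueness. Convexity in $t$ and monotonicity in $V$ follow from (2) and (3).

A series $h$ is feasible for $t$ exactly when $h(r\,\cdot)$ is feasible for $rt$, and $\|h(r\,\cdot)\|_V=\|h\|_{r^2V}$. This proves the scaling identity. A finite convex function is continuous in $t$. Scaling and monotonicity then give joint continuity.

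All terms have degree at least three, so $\mathsf H(rt,V)\le r^6\mathsf H(t,V)$ for $r\le1$. Since $h=0$ is infeasible for $t\neq0$, $\mathsf H$ is positive on $|t|=1$. Compactness gives (b).

For (c), let $\mathcal X$ increase through the nonzero rational vectors, up to sign. The minimizers are bounded in $\mathcal H_V$. A weak limit point satisfies all rational constraints. It satisfies all others too, since each vector is a limit of rational vectors with the same support. Thus $\mathsf H_{\mathcal X}\uparrow\mathsf H$.

Each $\mathsf H_{\mathcal X}$ is continuous. Indeed, it is the minimum of $a^TA^{-1}a$ over the box $|t^Tx+a_x|\le\|x\|_0$, where $A$ is the Gram matrix of the $k_x$. By Dini's theorem, convergence is uniform on $|t|\le T$. Using (b) near $t=0$ gives the first claim.

Multiplying a feasible $h$ by $r\le1$ shows $\mathsf H_{\mathcal X}(rt,V)\le r^2\mathsf H_{\mathcal X}(t,V)$. Taking $r=T/|t|$ gives the second claim. ∎

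We record two consequences. If the objective in (4) is at most $Cz$ at $(b,\mu)$, then for $T\ge1$,

$$\mu\le Cz/s,\qquad |b|^2+\mu^2\sum_B\mathsf H(b_B/\mu,D_B^{-1})\le C,\qquad \sum_{B:\,|b_B|>T\mu}|b_B|^2\le CT^{-4}. \tag{S.1}$$

These constants do not depend on $z$. Also, replacing $(b,\mu)$ by $(b,r\mu)$ and using (a) shows

$$\Gamma'\preceq r^2\Gamma\quad\Longrightarrow\quad W_{\Gamma'}(s)\le r\,W_\Gamma(s). \tag{S.2}$$

The next lemma replaces the extremal function by a polynomial without increasing its norm.

**Lemma S.2.** *For $T,\kappa,\delta>0$, there are numbers $c_m\in[-1,1]$, only finitely many nonzero, with the following property. If $|t|\le T$ and $h$ is the minimizer in (3), then $\tilde h(y)=\sum_mc_mh_m[y,\dots,y]$ satisfies*

$$|t^Ty+\tilde h(y)|\le\|y\|_0+\delta e^{\kappa|y|^2}\quad\text{for all }y.$$

*Proof.* Put $g(y)=t^Ty+h(y)$ and fix $y$. The entire function $u\mapsto g(uy)$ is bounded by $q$ on the real line. By Cauchy–Schwarz in (2), it is bounded by $C_Te^{C|y|^2}$ on $|u|\le2$.

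Apply the two-constants theorem in each half-disc. With $C_T\ge1$, it gives $|g(uy)|\le q(C_Te^{C|y|^2})^{\omega(u)}$, where $\omega(u)$ is the harmonic measure of the arc. This measure tends to zero uniformly as $u$ approaches $[0,1]$. Hence there is a contour $\mathcal C$ around $[0,1]$, independent of $y,t,V$, on which

$$|g(uy)|\le qC_Te^{\kappa|y|^2}.$$

Choose $r\in(0,1)$ with $q(1/r-1)<\delta/2$. By Runge's theorem, $1/(1-ru)$ is a locally uniform limit of real polynomials on $\mathbb C\setminus[1/r,\infty)$. This domain contains the unit circle and $\{1/u:u\in\mathcal C\}$. Take $\pi(u)=\sum_m\pi_mu^m$ with error at most $\delta'$ on both sets. Cauchy's estimate gives $|\pi_m-r^m|\le\delta'$ for all $m$. Moreover,

$$\sum_m\pi_mg_m[y,\dots,y]-g(ry)=\frac1{2\pi i}\oint_{\mathcal C}g(uy)\Big\{\pi(1/u)-\frac1{1-r/u}\Big\}\frac{du}u .$$

The right side is at most $C_{T,\kappa}\delta'e^{\kappa|y|^2}$ in modulus, and $|g(ry)|\le\|y\|_0$. Set $c_m=\pi_m/\pi_1$ for $m\ge3$ and take $\delta'$ small. ∎

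For independent centered vectors $\xi_i\in\mathbb R^p$, define

$$\mathcal U(h)=h(0)+\sum_{m\ge1}m!\sum_{i_1<\dots<i_m}h_m[\xi_{i_1},\dots,\xi_{i_m}],\qquad V=\sum_iV_i,\qquad V_i=E\xi_i\xi_i^T .$$

**Lemma S.3.**

*(a) $\operatorname{Var}\mathcal U(h)\le\|h\|_V^2$.*

*(b) Suppose $\|a^T\xi_i\|_{L^4}^2\le\omega_i|a|^2$ for all $a$, where $\sum\omega_i=O(1)$ and $\max\omega_i\to0$. Let $h(y)=l^Ty+\sum_Bh_B(y_B)$, where the terms of each $h_B$ have degrees between 3 and a fixed bound. Suppose $|l|^2+\sum\|h_B\|^2=O(1)$ and $\max\|h_B\|\to0$. Then the $L^1$-Wasserstein distance between $\mathcal U(h)$ and $N(0,\|h\|_V^2)$ tends to zero.*

*(c) If also $\|V_{BB'}\|\to0$ uniformly over distinct blocks with $h_B,h_{B'}\ne0$, then*

$$\|h\|_V^2=l^TVl+\sum_B\|h_B\|_{V_{BB}}^2+o(1).$$

*Proof.* Terms with different index sets are orthogonal. The part of degree $m$ has variance

$$m!\sum_{i_1,\dots,i_m\text{ distinct}}\langle h_m,(V_{i_1}\otimes\dots\otimes V_{i_m})h_m\rangle .$$

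Adding the nonnegative terms with repeated indices gives (a). Under (b), those terms total $O(\max\omega_i)$, so the variance is $\|h\|_V^2+o(1)$.

For (b), constants may depend on the stated bounds. Let $\mathcal U_S$ use only indices in $S$. Then $\mathcal U(h)=\sum_i\xi_i^TA_i$ is a martingale, with $A_i=\mathcal U_{\{1,\dots,i-1\}}(\nabla h)$.

Burkholder's inequality and induction on the degree give $\|\mathcal U_S(g)\|_{L^4}\le C\|g\|$ for polynomials $g$ of bounded degree in one block. By Minkowski's inequality, $E|A_i|^4\le C$. Hence $\sum_iE(\xi_i^TA_i)^4\le C\sum\omega_i^2\to0$.

The conditional variance is $\sum_i\omega_i\Psi_i$, with $\Psi_i=A_i^T(V_i/\omega_i)A_i$. For $k<i$, write $A_i=A'+H\xi_k$. Here $A'=\mathcal U_S(\nabla h)$, $H=\mathcal U_S(\nabla^2h)$ and $S=\{1,\dots,i-1\}\setminus\{k\}$. The matrix $H$ is block-diagonal, so

$$E\|H\|^4\le C\sum_B\|h_B\|^4=o(1),\qquad E|H\xi_k|^4\le C\omega_k^2,\qquad E|A'|^4\le C .$$

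Setting $\xi_k$ to zero therefore changes $\Psi_i$ by a variable with second moment at most

$$C\omega_kE(\|H\|^2|A'|^2)+C\omega_k^2=o(\omega_k).$$

The Efron–Stein inequality gives $\max_i\operatorname{Var}\Psi_i\to0$. The conditional variance thus concentrates, and the martingale central limit theorem applies along every subsequence where the variance converges. Bounded second moments give Wasserstein convergence.

For (c), note that $\sum_{B'}\|V_{BB'}\|^2\le q\|V\|^2$. Over the relevant blocks, $\max_B\sum_{B'\ne B}\|V_{BB'}\|^m\to0$ for each $m\ge3$. The cross terms in $\|h\|_V^2$ vanish by the Schur test. ∎

## S.2 Proof of Theorem 1

Fix a small $\zeta>0$. Once $\mathcal X$ has been chosen in Step 1, constants may depend on $\zeta$.

**Step 1: duality.** Let $W_{\mathcal X}$ be (4) with $\mathsf H_{\mathcal X}$ in place of $\mathsf H$, using one set $\mathcal X$ for each block size. Take a near-minimizer for $W_{\mathcal X}$ and set to zero the blocks with $|b_B|>T\mu$. Lemma S.1(c) gives $W(s)\le W_{\mathcal X}+C(T^{-2}+\sqrt\delta)$. We may therefore fix $\mathcal X$, independent of $n$, with $W_{\mathcal X}\ge W(s)-\zeta$.

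Equivalently, $W_{\mathcal X}$ is the minimum of

$$2s\mu+z\Big\{(v-b)^T\Gamma(v-b)+\sum_B\|h_B\|^2_{D_B^{-1}}\Big\}^{1/2}$$

subject to $|b_B^Tx+h_B(x)|\le\mu\|x\|_0$ for all $B$ and $x\in\mathcal X$. Restricting $h_B$ to the span of the $k_x$ makes this a finite-dimensional convex program. It is strictly feasible, so Lagrange duality applies.

We obtain signed multipliers $c_{Bx}$. With

$$u_B=\sum_xc_{Bx}x,\qquad F_B(y)=\sum_xc_{Bx}\{\sinh(x^Ty)-x^Ty\},$$

they satisfy

$$v^Tu=W_{\mathcal X},\qquad \sum_{B,x}|c_{Bx}|\,\|x\|_0\le2s,\qquad u^T\mathcal Iu+\sum_B\|F_B\|_{D_B}^2\le z^2 . \tag{S.3}$$

Let $m_B=\sum_x|c_{Bx}|$. Linear independence and compactness give $m_B\le C\|F_B\|_{D_B}$. Hence $\sum m_B^2\le C$.

**Step 2: priors.** Multiply every $c_{Bx}$ by $1-\zeta$, and update $u$ and $F_B$ accordingly. Call $B$ *special* if $B\subset\mathcal E$ or $m_B>s^{-1/2}$. There are $o(s^2)$ special blocks. By Cauchy–Schwarz, their masses $m_B$ sum to $o(s)$.

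Choose $r_n\to0$ so slowly that this sum is $o(r_ns)$. In special blocks, replace each pair $(x,c_{Bx})$ by $(r_nx,c_{Bx}/r_n)$. This preserves $u$ and multiplies the degree-$m$ term of $F_B$ by $r_n^{m-1}$.

Regard each $x$ as a vector in $\mathbb R^p$ supported on its block. Let $\nu_1$ put mass $|c_{Bx}|/2$ at $\operatorname{sgn}(c_{Bx})x$, and let $\nu_0$ be its reflection through the origin. Put $\dot\nu=\nu_1-\nu_0$ and $\nu_\tau=\nu_0+\tau\dot\nu$ for $\tau\in[0,1]$. Then

$$F(y):=\int e^{x^Ty}\,\dot\nu(dx)=u^Ty+\sum_BF_B(y_B).$$

Let $w_\tau$ be the sum of the points of a Poisson process with intensity $\nu_\tau$. It has three properties.

(i) The sum of $\|x\|_0$ over the points has mean at most $(1-\zeta)s+o(s)$ and variance $O(s)$. So $\theta(P)+w_\tau/\sqrt n$ is $s$-sparse with probability tending to one.

(ii) $Ev^Tw_\tau=(\tau-\frac12)v^Tu$, and $\operatorname{Var}(v^Tw_\tau)\le C(r_n+s^{-1/2})\to0$.

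(iii) There are at most $2s$ points, except with probability $e^{-cs}$. Also $Ee^{|w_{\tau,j}|}\le C$, so $\|w_\tau\|_\infty\le2\lambda$ except with probability $O(n^{-2})$. Thus $|w_\tau|^2\le Cs\lambda$ with probability $1-o(1/s)$, uniformly in $\tau$.

Call $w$ *moderate* if it satisfies this last bound.

**Step 3: perturbed laws.** Put $J=\Sigma K^{-1}$ and

$$\xi_i^0=\begin{cases}n^{-1/2}JX_i\{\epsilon_i+\rho\eta(X_i)\},& i\text{ labeled},\\ n^{-1/2}JX_i\,\rho\eta(X_i),& i\text{ unlabeled}.\end{cases}$$

These vectors are centered under $P$. Since $\rho^2(1+N/n)=\rho$, their covariances sum to $JKJ^T=\mathcal I$. Let $\mathbf M_w$ be the signed measure with density $\prod_i(1+w^T\xi_i^0)$ relative to the law of the data under $P$.

Fix a moderate $w$. Let $\mathcal G$ be the event that $|w^TJX|\le C_1\sqrt\lambda\,|w|$ and $\max(\|JX\|_\infty,|\eta(X)|)\le C_1\sqrt\lambda$. Let $\bar\epsilon$ be $\epsilon$ clipped at $C_1\sqrt\lambda$ and recentered. Obtain $\bar\xi_i$ from $\xi_i^0$ by replacing $X\epsilon$ with $X\bar\epsilon1_{\mathcal G}$, and $X\eta$ with $X\eta1_{\mathcal G}-E(X\eta1_{\mathcal G})$.

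For large $C_1$, Hölder's inequality gives

$$\|a^T(\bar\xi_i-\xi_i^0)\|_{L^2}\le n^{-6}|a|,$$

with an extra factor $\rho$ when $i$ is unlabeled.

Let $w'=w$, or $w'=w+x$ for an atom $x$ of $\dot\nu$. By (A2), $|w'^T\bar\xi_i|\le C\sqrt{s\lambda^3/n}=o(\lambda^{-3})$. So $\prod_i(1+w'^T\bar\xi_i)$ is the density of a probability measure $\bar{\mathbf M}_{w'}$. Expanding the product and using $N\rho\le n$ gives

$$\|\bar{\mathbf M}_{w'}-\mathbf M_{w'}\|_{TV}\le\exp(2n^{-5}|w'|)-1=O(n^{-4}). \tag{S.4}$$

We next make the parameter exactly $\theta_w=\theta(P)+w/\sqrt n$. For a labeled observation, $KJ^T=\Sigma$ yields

$$E\{(1+w^T\xi^0)X(Y-X^T\theta_w)\}=-\frac\rho n E\{\eta(X)(w^TJX)(w^TX)X\}.$$

The right side has norm $O(\rho s\lambda/n)=o(n^{-1/2})$ by (A2). Let $d$ be the left side with $\bar\xi$ in place of $\xi^0$. Then $|d|=o(n^{-1/2})$ as well.

By (A1), $E|\epsilon|\ge c$ and $E|a^TX|\ge c|a|$. Put $\chi_1(\epsilon)=(\operatorname{sgn}\epsilon-E\operatorname{sgn}\epsilon)/E|\epsilon|$, so that $E\chi_1=0$ and $E(\chi_1\epsilon)=1$. The Hahn–Banach theorem in $L^1$ gives $\chi_2(X)$ with $E(\chi_2X)=-d$ and $\|\chi_2\|_\infty\le C|d|$. Define

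$$dQ_w=\{1+w^T\bar\xi+\chi_1(\epsilon)\chi_2(X)\}\,dP .$$

Then $\theta(Q_w)=\theta_w$ and $|dQ_w/dP-1|\le\lambda^{-3}$. The last term leaves the law of $X$ unchanged and contributes chi-square divergence $o(1/n)$ per label. The law of the data under $Q_w$ is therefore within $o(1)$ of $\mathbf M_w$ in total variation, uniformly over moderate $w$.

**Step 4: a differential inequality.** Let $\varphi$ be any test. Let $\beta(w)$ be $\int\varphi\,d\mathbf M_w$ clipped to $[0,1]$, and put $\Pi(\tau)=E\beta(w_\tau)$. Since $\dot\nu$ has total mass zero, differentiating the Poisson probabilities gives

$$\Pi'(\tau)=E\int\beta(w_\tau+x)\,\dot\nu(dx).$$

The total variation of $\dot\nu$ is at most $2s$. By (iii), values of $w_\tau$ that are not moderate contribute $o(1)$.

For moderate $w$, put $\xi_i=\bar\xi_i/(1+w^T\bar\xi_i)$. Under $\bar{\mathbf M}_w$ these vectors are independent and centered, and their covariances sum to $\mathcal I+o(1)$ in operator norm. They satisfy the moment condition of Lemma S.3 with $\omega_i=C/n$ for labeled $i$ and $\omega_i=C\rho^2/n$ for unlabeled $i$.

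The likelihood ratio of $\bar{\mathbf M}_{w+x}$ to $\bar{\mathbf M}_w$ is $\prod_i(1+x^T\xi_i)=\mathcal U(e^{x^T\cdot})$. By (S.4),

$$\int\beta(w+x)\,\dot\nu(dx)=\int\varphi\,\mathcal U(F)\,d\bar{\mathbf M}_w+o(1).$$

By Lemma S.3(a), the terms of $F$ of degree above $m_0$ contribute variance at most $\sum_{m>m_0}C^m/m!$. The nonlinear terms of special blocks contribute $O(r_n^4)$. The other blocks lie outside $\mathcal E$ and have $\|F_B\|\le Cs^{-1/2}$, so Lemma S.3(b) and (c) apply to them.

Let $n\to\infty$ and then $m_0\to\infty$, and use (S.3). We find that $\mathcal U(F)$ is within $o(1)$ in Wasserstein distance of a centered normal law with standard deviation at most $(1-\zeta)z$. This holds uniformly over moderate $w$.

Put $\iota=\Phi'\circ\Phi^{-1}$, a concave function on $[0,1]$. For a standard normal $Z$ and any $[0,1]$-valued $\varphi$, the Neyman–Pearson lemma gives $E(Z\varphi)\le\iota(E\varphi)$. Coupling $\mathcal U(F)$ with a normal variable and applying Jensen's inequality yields

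$$\Pi'(\tau)\le(1-\zeta)z\,\iota\{\Pi(\tau)\}+o(1)\quad\text{uniformly in }\tau. \tag{S.5}$$

**Step 5: conclusion of (a).** Suppose $\ell_n<v^Tu-2\zeta$ along a subsequence. Take

$$\varphi=1\big[\sqrt n\{\hat L-v^T\theta(P)\}>-v^Tu/2+\zeta\big].$$

By (i), (ii) and honesty of $\hat L$, we have $\Pi(0)\le\alpha+o(1)$. Honesty of $\hat U$ and the length bound give $\Pi(1)\ge1-\alpha-o(1)$.

So on some subinterval of $[0,1]$, $\Pi$ stays away from 0 and 1 while $\Phi^{-1}(\Pi)$ increases by $z-o(1)$. By (S.5), the derivative of $\Phi^{-1}(\Pi)$ there is at most $(1-\zeta)z+o(1)$. This is a contradiction.

Hence $\ell_n\ge(1-\zeta)\{W(s)-\zeta\}-2\zeta$ for large $n$. Letting $\zeta\to0$ proves (a).

**Step 6: part (b).** Now let $Q_w$ be the Gaussian linear model with coefficient $\theta_w$, and let $\beta(w)$ be the power under $Q_w$. The likelihood ratio of $Q_{w+x}$ to $Q_w$ for one label is

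$$L_x=\exp\{x^TX\epsilon/(\sigma^2\sqrt n)-(x^TX)^2/(2n\sigma^2)\}.$$

In Step 4, $\mathcal U(F)$ is replaced by $S=\int\prod_iL_{x,i}\,\dot\nu(dx)$, whose law does not depend on $w$. Let $S^0$ be $\mathcal U(F)$ computed from the $\xi_i^0$. It suffices to show $E(S-S^0)^2\to0$.

For atoms $x,x'$, put $A=x^T\mathcal Ix'$. Then

$$E\{L_x(1+x'^T\xi^0)\}=E\{(1+x^T\xi^0)(1+x'^T\xi^0)\}=1+A/n,$$

$$E(L_xL_{x'})=1+A/n+A_2/n^2+O(n^{-3}),$$

where $A_2=E\{(x^TX)^2(x'^TX)^2\}/(2\sigma^4)$. Taking $n$th powers gives

$$E(S-S^0)^2=\iint\{A_2/n+O(|A|/n+n^{-2})\}\,\dot\nu(dx)\dot\nu(dx').$$

The first term integrates to zero, because $A_2$ is even in $x$ and $\dot\nu$ is odd. With the masses $m_B$ of Step 1,

$$\iint|A|\,d|\dot\nu|\,d|\dot\nu|\le C\sum_{B,B'}m_Bm_{B'}\|\mathcal I_{BB'}\|\le Cs$$

by Cauchy–Schwarz in $B'$. So $E(S-S^0)^2=O(s/n)\to0$. ∎

## S.3 Proof of Theorem 2

Fix a small $\zeta$ and any sequence $Q\in\mathcal N_s(P)$. In this proof $C$ does not depend on $\zeta$. We show that each tail error is at most $\alpha+C\zeta+o(1)$. We also show that the scaled length exceeds $W(s)+C\zeta$ with probability at most $C\zeta+o(1)$. These bounds are uniform given the constants and rates in the assumptions. A diagonal choice of $\zeta_n$ then proves the theorem.

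**Step 1: pilot and interference.** The bound on $dQ/dP$ preserves sub-Gaussian norms up to a constant. It also gives $\|\Sigma_Q-\Sigma\|+|\theta(Q)-\theta(P)|\le C\lambda^{-3}$.

We use the following lasso bound (Bickel, Ritov and Tsybakov, 2009; Rudelson and Zhou, 2013). Suppose the design is well conditioned and sub-Gaussian, with $m\gg s\log p$ rows, and $\theta$ is $s$-sparse. Outside an event of vanishing probability, a penalty at least twice $\|m^{-1}\sum X_i(Y_i-X_i^T\theta)\|_\infty$ gives Euclidean error at most $C\sqrt s$ times the penalty.

Bernstein's inequality verifies the penalty condition at $\theta(Q)$. Keeping the $s$ largest entries at most doubles the error. Thus $w=\sqrt{n'}\{\theta(Q)-\hat\theta\}$ satisfies

$$\|w\|_0\le2s,\qquad |w|^2\le C_\zeta s\lambda$$

with probability tending to one. We condition on the first fold and the preliminary data, and work where this bound and those of Assumption 3 hold.

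Every $\psi$ computed from later data has mean $\Sigma_Q\{\theta(Q)-\hat\theta\}$. So $\tilde y$ and each $Z_g$ have mean

$$y=\hat J\Sigma_Qw=w+e,\qquad e=\hat D^{-1}\hat Rw+\hat J(\Sigma_Q-\hat\Sigma)w .$$

Since $\|\hat R-R\|=o(\lambda^{-2})$, we have $|\hat{\mathcal E}|\le|\mathcal E|=o(s^2)$. Clearly $|e|^2\le C_\zeta s\lambda$. By the definition of $\hat{\mathcal E}$, any $2s$ eligible blocks satisfy

$$\sum|e_B|^2\le C\lambda^{-4}|w|^2\le C_\zeta s\lambda^{-3}.$$

In particular, all but $2s$ eligible blocks have $|e_B|\le C_\zeta\lambda^{-3/2}$. Summing over eligible blocks, we obtain

$$\sum_{B:\,w_B\ne0}|e_B|=o(s),\qquad \sum_B\min(|e_B|^3,1)=o(s). \tag{S.6}$$

Moreover, $|y_B|=o(1)$ uniformly over all but $4s$ eligible blocks.

**Step 2: screening and length.** For a fixed unit vector $a$, Bernstein's inequality gives

$$\Pr\{a^T(y-\tilde y)\ge x\}\le\exp\{-c\zeta\min(x^2,x\sqrt n)\}.$$

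When $|y_B|\ge2\zeta^{-2}$, apply this in the direction of $y_B$ with $x=|y_B|/2\le\sqrt n$. Otherwise $\kappa|y_B|^2\le1$. In both cases,

$$\Pr(B\in\mathcal K)\le3e^{-\kappa|y_B|^2}. \tag{S.7}$$

To bound $|b-\tilde b|^2$, divide the removed blocks into three kinds.

- Blocks with $|t_B|>1/\zeta$ contribute at most $C\zeta^4$, by (S.1). All other blocks have $|b_B|\le C_\zeta/s$.
- The remaining ineligible blocks, and the eligible blocks with $|y_B|>1$, number $o(s^2)$. They contribute $o(1)$.
- Every other block is removed with probability at most $C\zeta^3$, by Chebyshev's inequality.

Markov's inequality gives $|b-\tilde b|\le C\zeta$, except with probability $C\zeta+o(1)$. By (6) and (S.2),

$$2s\mu+z\hat\varsigma\le W(s)+C\zeta+o(1).$$

Since $n'/n\to1-3\zeta$, this proves the length bound.

**Step 3: direction.** Let $r_k=v-\tilde b-\Sigma_Qa_k$. Given a bounded $a_k$, Bernstein's inequality yields $\|(\hat\Sigma_k-\Sigma_Q)a_k\|_\infty\le\gamma$, except with probability $2p\exp(-c\zeta\lambda^{3/2})$. On these events we claim that

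$$r_k=r_k'+r_k'',\qquad \|r_k'\|_\infty\le2k\gamma,\qquad |r_k''|\le e^{-k}|r_0| .$$

This is clear for $k=0$, and $|r_0|=o(1)$. Suppose it holds at $k$, and let $d_k$ be the thresholded vector in the update. Then $|d_k|\le|r_k''|$ and $\|r_k-d_k\|_\infty\le(2k+2)\gamma$. The claim at $k+1$ follows from

$$r_{k+1}=(r_k-d_k)+(I-\Sigma_Q\hat\Sigma^{-1})d_k .$$

The same bounds give $|a_k-a_0|=o(1)$, so the iterates stay bounded. By (A2),

$$|r_{k_0}^Tw|\le2k_0\gamma\|w\|_1+|w|/n\le C_\zeta s\lambda^{11/4}(n+N)^{-1/2}+o(1)=o(1).$$

**Step 4: bias.** Given the three folds, $\hat h_B$ is unbiased for $h_B(y_B)$. The conditional mean of $\sqrt{n'}\{\hat\vartheta-v^T\theta(Q)\}$ is therefore

$$-r_{k_0}^Tw-\mu\sum_{B\in\mathcal K}\delta_B,\qquad \delta_B=t_B^Tw_B+h_B(y_B).$$

The degrees and coefficients of the $h_B$ are bounded by $C_\zeta$. There are three cases.

- If $w_B=0$, then $y_B=e_B$. Since $h_B$ starts at degree three, $|\delta_B|\le C_\zeta\min(|e_B|^3,1)e^{\kappa|y_B|^2}$.
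- If $w_B\ne0$ and $|e_B|\le1$, apply (6) at $w_B$ and the mean value theorem. This gives $|\delta_B|\le\|w_B\|_0+(2\zeta^2+C_\zeta|e_B|)e^{\kappa|y_B|^2}$.
- If $w_B\ne0$ and $|e_B|>1$, apply (6) at $y_B$. This gives $|\delta_B|\le C_\zeta|e_B|e^{\kappa|y_B|^2}$.

The pilot vanishes on eligible blocks, so $\sum_{B\in\mathcal K}\|w_B\|_0\le s$. By (S.6) and (S.7), the remaining terms have total expectation at most $C\zeta^2s+o(s)$ over the screening fold. By Markov's inequality, the absolute bias is at most

$$(1+\zeta)s\mu+o(1),$$

except with probability $C\zeta+o(1)$.

**Step 5: fluctuation.** Put $\xi_g=(Z_g-y)/G$. We have

$$Y-X^T\hat\theta-\hat\eta(X)=\epsilon+(\eta-\hat\eta)(X)+X^T\{\theta(P)-\hat\theta\},$$

and the last two terms tend to zero in $L^4$. The labeled fraction in each group is $\rho+o(1)$. Hence, in operator norm,

$$\sum_g\operatorname{Cov}(\xi_g)=\hat JK\hat J^T+o(1)=\hat D^{-1}\hat{\mathcal I}\hat D^{-1}+o(1).$$

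Rosenthal's inequality gives the moment condition of Lemma S.3 with $\omega_g=C/G$.

By multilinearity, $\hat h_B-h_B(y_B)$ is the U-statistic of the polynomial $h_B(y_B+\cdot)-h_B(y_B)$, evaluated at the centered vectors $Z_g-y$. Write this polynomial as $h_B+d_B$. Then

$$\|d_B\|^2\le C_\zeta\|h_B\|^2\min(|y_B|^2,1)\,e^{\kappa|y_B|^2}.$$

Recall that $\mu^2\sum\|h_B\|^2\le C_\zeta$ and $\mu\|h_B\|\le C_\zeta/s$. Together with (S.7) and the last sentence of Step 1, this gives $\mu^2\sum_{B\in\mathcal K}\|d_B\|^2=o_p(1)$. By Lemma S.3(a), the $d_B$ are negligible.

Since $G^m/\binom Gm\to m!$, the centered part of $\sqrt{n'}\hat\vartheta$ equals

$$\mathcal U\Big(y\mapsto l^Ty-\mu\sum_{B\in\mathcal K}h_B(y_B)\Big)+o_p(1),\qquad l=(\hat J^T)^{-1}\hat a .$$

The matrix $\hat D^{-1}\hat{\mathcal I}\hat D^{-1}$ has diagonal blocks $\hat D_B^{-1}$, and its off-diagonal blocks are $o(1)$ on $\mathcal K$. The linear term has variance

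$$\hat a^T\hat K\hat a+o(1)=(v-\tilde b)^T\hat\Gamma(v-\tilde b)+o(1).$$

By Lemma S.3(b) and (c), the centered part is conditionally within $o_p(1)$ of $N(0,\hat\varsigma^2)$ in Wasserstein distance. The added $\zeta$ in (7) absorbs this error, even if $\hat\varsigma\to0$. With Step 4, each tail error is at most $\alpha+C\zeta+o(1)$. ∎

## S.4 Proof of Proposition 1

Compute a lasso $\check\theta$ on the labels used for $\hat f$. As in Section S.3, $|\check\theta-\theta(P)|=O_p(\lambda^{-3})$. Let $\hat\eta(x)$ be $\hat f(x)-x^T\check\theta$ clipped at $\sqrt\lambda$. It has bounded sub-Gaussian norm with probability tending to one, and $\|\hat\eta-\eta\|_{L^2}=o_p(\lambda^{-2})$.

On a fresh fraction $1/\lambda$ of both samples, put

$$\hat\Sigma=\operatorname{ave}XX^T,\qquad \hat\sigma^2=\operatorname{ave}\{Y-\hat f(X)\}^2,\qquad \hat K=\hat\sigma^2\hat\Sigma+\rho\operatorname{ave}XX^T\hat\eta(X)^2 .$$

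For $m\ge p$ independent copies of a vector with sub-Gaussian norm $A$, the empirical second-moment matrix has operator-norm error $O_p(A^2\sqrt{p/m})$ (Vershynin, 2012). With $A^2\le C\lambda$, the sampling errors above are $O_p(\lambda^{-5/2})$.

By Cauchy–Schwarz, replacing $\hat\eta,\hat f,Q$ by $\eta,f,P$ changes the expectations by $o_p(\lambda^{-2})$. ∎

## S.5 Proof of Theorem 3

The spectrum of $D$ lies within the range of that of $\mathcal I$. Hence $\mathcal I\preceq\varkappa D$ for large $n$. Likewise $\hat\Gamma\preceq\varkappa\hat D^{-1}$ with probability tending to one.

(a) Take the multipliers in (S.3) for $s/\varkappa$. Replace every $(x,c_{Bx})$ by $(x/\varkappa,\varkappa c_{Bx})$. This preserves $u$ and raises the sparsity budget to $s$. It multiplies the squared norm of each degree-$m$ term by $\varkappa^{2-2m}$.

Passing from $D$ to $\mathcal I$ costs at most a factor $\varkappa^m$. Since $m\ge3$, we get $\|F\|_{\mathcal I}\le z$ directly. Section S.2 now applies with $\mathcal E=\emptyset$. Lemma S.3(c), which was the only use of Assumption 2 there, is not needed.

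(b) In Section 3.2, take $\hat J=\hat\Sigma^{-1}$ and $\hat{\mathcal E}=\emptyset$, and choose $(b,\mu)$ for $\varkappa s$. After Step 2, replace $\mu$, $t_B$ and $h_B$ by $\varkappa\mu$, $t_B/\varkappa$ and $h_B(\cdot/\varkappa)$. Compute $\hat\varsigma$ from the values before this replacement.

The second inequality in (6) still holds. Now $|e|=o(\lambda^{-2})|w|$, so (S.6) holds without Assumption 2. The covariance in Step 5 of Section S.3 becomes $\hat\Gamma+o(1)$. The same count of powers of $\varkappa$ shows that the variance is at most $\hat\varsigma^2+o(1)$. The rest of the proof is unchanged. ∎

## S.6 Proof of Corollary 1

Take the blocks to be single coordinates. Cauchy–Schwarz gives

$$\{(v-b)^T\Gamma(v-b)\}^{1/2}\ge\varsigma_0-u^Tb/\varsigma_0 .$$

By (S.1), a near-minimizer satisfies $|b_S|\le T\mu\sqrt{|S|}+CT^{-2}$ for any index set $S$ and $T\ge1$. Hence

$$\frac{W(s/\varkappa)}z\ \ge\ \varsigma_0-C_\varkappa\Big(|u_{S^c}|+\frac{Tz\sqrt{|S|}}s+T^{-2}\Big), \tag{S.8}$$

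with a constant that does not depend on $z$.

(a) Choose $A_n\to\infty$ with $\Delta_n(A_n)\to0$, and let $S=\{j:|u_j|>A_n/s\}$. Then $|S|=o(s^2)$ and $|u_{S^c}|\to0$. Apply Theorem 3(a) and (S.8), and let $T\to\infty$.

(b) Take $b_j=r\,u_j1\{|u_j|\le A/s\}$ and $\mu=ra/s$, for constants $r,a>0$. Then $|b_j/\mu|\le A/a$. By Lemma S.1, $\mathsf H(t,V)\le C_{A/a}t^2$ in this range. Therefore

$$W(\varkappa s)\le2\varkappa ra+z\{\varsigma_0^2-2r\Delta_n(A)+C_{A/a}r^2\}^{1/2}.$$

Choose $a$ small and then $r$ small. The right side is then below $z\varsigma_0$ by a fixed amount. Apply Theorem 3(b) with $(\hat\Sigma,\hat K,\hat\eta)=(\Sigma,K,\eta)$.

(c) For every $\varsigma'>\varsigma$ and $\alpha\in(0,1/2)$, the interval $T_n\pm z\varsigma'/(2\sqrt n)$ is honest. Apply Theorem 3(a) and (S.8) with $S$ the support of $u$. Let $n\to\infty$, then $\alpha\uparrow1/2$ so that $z\to0$, and finally $T\to\infty$. This gives $\varsigma'\ge\limsup\varsigma_0$. ∎
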